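\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{prop2}{Proposition}
\newtheorem{lemma2}{Lemma}
\newcommand{\E}{\mathbb{E}}

\title{On the Convergence Rate of Correlations on the Edge of Chaos:\\ a Proof by Chords and Tangents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The activation function determines how fast a deep random network forgets the difference between two inputs. \citet{hayou} showed that, for a smooth activation on the Edge of Chaos, the correlation at depth $l$ satisfies $1-c^l\sim\beta_q/l$ with an explicit constant $\beta_q$. We give a short proof of this theorem from first principles. One Gaussian integration by parts shows that the fraction of $1-c^l$ lost in a layer is exactly the mean squared difference between the slope of a tangent to the activation and the slope of a chord. The theorem follows without differentiating the correlation function or expanding it in a series, and under a weaker smoothness assumption. The same formula gives the rate $9\pi^2/(2l^2)$ for ReLU.
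\end{abstract}

\section{Introduction}

At infinite width, a randomly initialized network is a Gaussian process \citep{neal,lee}, and the correlation between two inputs evolves with depth by iteration of a function $f$. \citet{poole} and \citet{schoenholz} identified the critical initializations of this iteration, known as the Edge of Chaos (EOC). The main theorem of \citet[Proposition 3]{hayou} is that $1-c^l\sim\beta_q/l$ on the EOC for smooth non-linear activations. Such activations therefore keep inputs apart for longer than ReLU, whose rate is $1/l^2$.

The work in this theorem is to describe $f$ near $1$, where the underlying Gaussian pair degenerates. \citet{hayou} differentiate $f$ three times. When the second derivative of the activation jumps, this produces Dirac masses and a singularity at $1$, which they remove by a change of variable. Two derivatives would suffice, but one must still justify the differentiation formula of \citet{price} for non-smooth integrands and prove that $f''$ is continuous at the degenerate endpoint.

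The shortest route we know in the literature uses Hermite polynomials. Their completeness and Mehler's formula make $f$ a probability generating function \citep{daniely,liang}. Differentiating the Hermite expansion of the activation twice identifies the mean and variance of that law, and the estimate of \citet{kns} for critical branching processes gives the rate. \citet{joudaki} use the Hermite expansion to obtain an upper bound of order $1/l$, and \citet{sarmiento} uses it to distinguish smooth from kinked activations. Further results on the critical iteration are given by \citet{hayouNTK} and \citet{dilillo}.

We replace these analyses of $f$ by an exact formula. First, we write $(f(x)-x)/(1-x)$ as the expectation of a square (Lemmas \ref{lem:chord} and \ref{lem:rec}). Second, we deduce the theorem (Proposition \ref{prop:smooth}): the Cauchy--Schwarz inequality bounds this expectation from above, Fatou's lemma bounds it from below, and the constants agree. The only Gaussian tool is integration by parts in one variable, whose proof we include. Third, we show that the formula also handles ReLU (Proposition \ref{prop:relu}) and variances that change with depth (Proposition \ref{prop:true}). The proofs are in the appendix, where Sections \ref{app:lemmas} and \ref{app:smooth} contain the whole proof of the theorem.

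Several ingredients are classical. Telescoping a negative power of $1-c^l$ is the last step in \citet{hayou} and in the branching process argument, and we keep it. The test function in Lemma \ref{lem:chord} is the ground state substitution of Jacobi and Picone, familiar from proofs of Hardy's inequality. Our upper bound combines Cauchy--Schwarz with integration by parts as \citet{cacoullos} does for variance bounds. We have not seen the identity of Lemma \ref{lem:chord}, or its use for signal propagation, in earlier work.

\section{On the Gaussian process limit and its correlation function}

\subsection{Setup and notations}

Take a fully connected network with activation $\phi$, independent $\mathcal N(0,\sigma_w^2/N_{l-1})$ weights in layer $l$, where $N_{l-1}$ is the width of the previous layer, and independent $\mathcal N(0,\sigma_b^2)$ biases. We always assume that $\phi$ is locally Lipschitz and not affine. At infinite width, the pre-activations $y^l(a),y^l(b)$ of a neuron at inputs $a,b$ form a centred Gaussian pair, and
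\[
\E[y^{l+1}(a)y^{l+1}(b)]=\sigma_b^2+\sigma_w^2\,\E[\phi(y^l(a))\phi(y^l(b))].
\]
We denote their variances by $q^l_a,q^l_b$ and their correlation by $c^l_{ab}$. With $Z,Z_1,Z_2$ independent $\mathcal N(0,1)$ variables, we have $q^{l+1}_a=F(q^l_a)$, where $F(v)=\sigma_b^2+\sigma_w^2\E[\phi(\sqrt vZ)^2]$.

We write $\|h\|^2=\E[h(Z)^2]$. For $t\in(0,2]$ we set
\begin{equation}\label{eq:pair}
X=Z_1,\qquad Y=(1-t)Z_1+\sqrt{t(2-t)}\,Z_2,\qquad S=\frac{X+Y}2,\qquad D=\frac{X-Y}2.
\end{equation}
Then $(X,Y)$ is an exchangeable pair of standard Gaussians with correlation $1-t$, and it has a positive density on $\mathbb R^2$ if $t<2$. The variables $S$ and $D$ are independent, and $D\sim\mathcal N(0,t/2)$.

\subsection{Limiting behaviour of the correlation}

\begin{definition}[Edge of Chaos]
The pair $(\sigma_b,\sigma_w)$ is on the EOC, with variance $q>0$, if $F(q)=q$ and $\sigma_w^2\,\E[\phi'(\sqrt qZ)^2]=1$.
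\end{definition}

In \citet{hayou}, $q$ is the limit of the variances; we only need these two equations. The correlation function and the correlation sequence are
\[
f(1-t)=\frac{\sigma_b^2+\sigma_w^2\,\E[\phi(\sqrt qX)\phi(\sqrt qY)]}{q},\qquad c^{l+1}=f(c^l).
\]
This is the sequence that their theorem concerns. It equals $c^l_{ab}$ when $q^1_a=q^1_b=q$, and other inputs are treated in Appendix \ref{app:further}. They start from $c^1\geq0$. We allow any $c^1\in(-1,1)$; the value $c^1=1$ gives a constant sequence and has to be excluded.

It is convenient to rescale the activation to $g(z)=\sigma_w\phi(\sqrt qz)/\sqrt q$. The EOC equations become $\sigma_b^2/q+\|g\|^2=1$ and $\|g'\|=1$, and the first of them gives
\begin{equation}\label{eq:dist}
1-f(1-t)=\tfrac12\,\E[(g(X)-g(Y))^2].
\end{equation}
To compute the right-hand side, we compare the slopes of a tangent and a chord:
\[
R_h(x,y)=h'(x)-\frac{h(x)-h(y)}{x-y}.
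\]

\begin{lemma}[Chords and tangents]\label{lem:chord}
If $h$ is locally Lipschitz, $\|h'\|<\infty$ and $t\in(0,2)$, then
\[
\tfrac12\,\E[(h(X)-h(Y))^2]=t\,\big(\|h'\|^2-\E[R_h(X,Y)^2]\big).
\]
\end{lemma}

{\it Remark}: For $t=1$ the left-hand side is the variance of $h(Z)$, and the lemma is the Gaussian Poincar\'e inequality \citep{chernoff} with an exact remainder. Other refinements of that inequality are given by \citet{houdre} and \citet{ernst}.

From now on we write
\[
t_l=1-c^l,\qquad \delta(t)=\E[R_g(X,Y)^2].
\]

\begin{lemma}[Loss per layer]\label{lem:rec}
On the EOC, for $c^1\in(-1,1)$, we have $t_{l+1}=t_l(1-\delta(t_l))$, and the $t_l$ are positive and decrease to $0$.
\end{lemma}

\section{Edge of Chaos}

By Lemma \ref{lem:rec}, the rate of convergence depends only on the behaviour of $\delta(t)$ as $t\to0$, that is, on chords of length of order $\sqrt t$.

\subsection{The ReLU activation function}

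ReLU is on the EOC for $(\sigma_b^2,\sigma_w^2)=(0,2)$, with any $q>0$. Chord and tangent coincide unless the chord crosses the kink, and $\delta(t)$ is of order $\sqrt t$. This recovers Proposition 1 of \citet{hayou}, including their comparison with residual networks, in which each layer adds its input to its output.

\begin{prop}[Rate for ReLU]\label{prop:relu}
For ReLU on the EOC and $c^1\in(-1,1)$, we have $1-c^l\sim9\pi^2/(2l^2)$. For a residual ReLU network with no bias, weight parameter $\bar\sigma_w>0$ and $\bar c^1\in(-1,1)$, we have $1-\bar c^l\sim9\pi^2/(2\theta^2l^2)$, where $\theta=\bar\sigma_w^2/(2+\bar\sigma_w^2)$.
\end{prop}

\subsection{Smooth activation functions}

\begin{definition}
We call $\phi$ smooth if it is differentiable and $\phi'$ is locally absolutely continuous.
\end{definition}

The class $\mathcal A$ of \citet{hayou} consists of twice differentiable functions, subject to Gaussian integrability conditions, such that $\phi''=\sum_{i=1}^n1_{S_i}g_i$ for a partition $(S_i)$ of $\mathbb R$ and $\mathcal C^2$ functions $g_i$. Such a $\phi''$ is locally bounded, so $\phi'$ is locally Lipschitz. Hence every member of $\mathcal A$ is smooth in our sense, as are Tanh, SiLU and ELU. We can now state the main theorem.

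\begin{prop}[Rate for smooth activations]\label{prop:smooth}
Let $\phi$ be smooth and not affine. On the EOC, for every $c^1\in(-1,1)$,
\[
\lim_{l\to\infty}l\,(1-c^l)=\beta_q:=\frac{2\,\E[\phi'(\sqrt qZ)^2]}{q\,\E[\phi''(\sqrt qZ)^2]}.
\]
\end{prop}

The denominator is positive because $\phi$ is not affine. When it is finite, the conclusion reads $1-c^l\sim\beta_q/l$. When it is infinite, the statement holds with $\beta_q=0$.

The proof shows that $\delta(t)\leq t/\beta_q$, with asymptotic equality as $t\to0$. Since $f(1-t)-(1-t)=t\,\delta(t)$, it also gives $0\leq f(x)-x\leq(1-x)^2/\beta_q$, which contains the first bound in Proposition 4 of \citet{hayou}.

{\it Example}: If $g(z)=\lambda z+\mu z^2$ with $\mu\neq0$, then $R_g(X,Y)=\mu(X-Y)$. On the EOC this gives $\delta(t)=2\mu^2t=t/\beta_q$, so the upper bound is attained for every $t$.

\section{Discussion}

The rates $1/l$ and $1/l^2$ come from the same quantity. For a smooth activation, a typical short chord differs in slope from the tangent by an amount of order $\sqrt t$, so $\delta(t)$ is of order $t$. For ReLU, a proportion of order $\sqrt t$ of the chords differ by an amount of order one, so $\delta(t)$ is of order $\sqrt t$. Because $\delta$ is the mean of a square, Fatou's lemma applies with no domination argument. This is why the proof needs no continuity of $\phi''$ and no separate treatment of its jumps.

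Our results concern infinite width and $q>0$. At $q=0$ neither $f$ nor $\beta_q$ is defined. For inputs whose variances are not already equal to $q$, we treat only the case of exponential convergence to $q$, which covers Tanh and ELU.

\appendix

\section{Proofs}

Each statement is repeated above its proof. The variables $X,Y,S,D$ are those of \eqref{eq:pair}.

\subsection{The loss per layer: Lemmas \ref{lem:chord} and \ref{lem:rec}}\label{app:lemmas}

We use Gaussian integration by parts \citep{stein} in the following form. Let $u$ be locally absolutely continuous with $u(0)=0$; it may also depend on $S$. If the positive part of $u'(D)$ is integrable, then
\begin{equation}\label{eq:ibp}
\E[D\,u(D)]=\tfrac t2\,\E[u'(D)].
\end{equation}
Indeed, the density $p$ of $D$ satisfies $\int_{|s|}^\infty zp(z)\,dz=\frac t2p(s)$. By Tonelli's theorem, $\E[D\int_0^Dw]=\frac t2\E[w(D)]$ for all $w\geq0$. Apply this to the positive and negative parts of $u'$ and subtract.

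\begin{lemma2}
If $h$ is locally Lipschitz, $\|h'\|<\infty$ and $t\in(0,2)$, then
\[
\tfrac12\,\E[(h(X)-h(Y))^2]=t\,\big(\|h'\|^2-\E[R_h(X,Y)^2]\big).
\]
\end{lemma2}

\begin{proof}
Let $u(z)=(h(S+z)-h(S-z))^2/(2z)$, with $u(0)=0$. This function is locally Lipschitz, because $z\mapsto h(S+z)-h(S-z)$ is locally Lipschitz and vanishes at $0$. We have $Du(D)=\frac12(h(X)-h(Y))^2$. With $m=(h(X)-h(Y))/(X-Y)$, we also have, almost surely,
\[
u'(D)=2m\,\big(h'(X)+h'(Y)\big)-2m^2=h'(X)^2+h'(Y)^2-R_h(X,Y)^2-R_h(Y,X)^2.
\]
The positive part is integrable, so \eqref{eq:ibp} and exchangeability give the result.
\end{proof}

\begin{lemma2}
On the EOC, for $c^1\in(-1,1)$, we have $t_{l+1}=t_l(1-\delta(t_l))$, and the $t_l$ are positive and decrease to $0$.
\end{lemma2}

\begin{proof}
Let $t\in(0,2)$, so that $(X,Y)$ has a positive density. By \eqref{eq:dist}, Lemma \ref{lem:chord} and $\|g'\|=1$, we have $1-f(1-t)=t(1-\delta(t))$. This is positive by \eqref{eq:dist}, since $g$ is not constant. Moreover $\delta(t)>0$, since otherwise $g$ would coincide with one of its tangents. Hence the $t_l$ are positive and decrease to some $t_*\in[0,2)$. If $t_*>0$, Fatou's lemma and the continuity of $g$ give
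\[
0<\delta(t_*)\leq\liminf_l\delta(t_l)=\liminf_l\,(1-t_{l+1}/t_l)=0,
\]
a contradiction.
\end{proof}

\subsection{ReLU: Proposition \ref{prop:relu}}

\begin{prop2}
For ReLU on the EOC and $c^1\in(-1,1)$, we have $1-c^l\sim9\pi^2/(2l^2)$. For a residual ReLU network with no bias, weight parameter $\bar\sigma_w>0$ and $\bar c^1\in(-1,1)$, we have $1-\bar c^l\sim9\pi^2/(2\theta^2l^2)$, where $\theta=\bar\sigma_w^2/(2+\bar\sigma_w^2)$.
\end{prop2}

\begin{proof}
Here $g(z)=\sqrt2\max(z,0)$. With $T=S/D$,
\[
R_g(X,Y)^2=\frac{2Y^2}{(X-Y)^2}\,1_{XY<0}=\tfrac12(1-T)^2\,1_{|T|<1}.
\]
For $\kappa=\sqrt{t/(2-t)}$, the variable $\kappa T$ is standard Cauchy. Therefore, as $t\to0$,
\[
\delta(t)=\frac{\kappa}{2\pi}\int_{-1}^1\frac{(1-s)^2}{1+\kappa^2s^2}\,ds\sim\frac{4\kappa}{3\pi}\sim\frac{2\sqrt2}{3\pi}\sqrt t.
\]
Lemma \ref{lem:rec} gives $t_{l+1}^{-1/2}-t_l^{-1/2}=t_l^{-1/2}\big((1-\delta(t_l))^{-1/2}-1\big)\to\sqrt2/(3\pi)$, and summing proves the first claim.

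A residual layer multiplies the variances by $1+\bar\sigma_w^2/2$ and adds $\frac12\bar\sigma_w^2(\bar q^l_a\bar q^l_b)^{1/2}f(\bar c^l)$ to the covariance. Thus $\bar c^{l+1}=(1-\theta)\bar c^l+\theta f(\bar c^l)$. This is the recursion of Lemma \ref{lem:rec} with $\theta\delta$ in place of $\delta$. The same argument shows that $1-\bar c^l$ decreases to $0$, and the increments of $(1-\bar c^l)^{-1/2}$ now tend to $\theta\sqrt2/(3\pi)$.
\end{proof}

\subsection{Smooth activations: Proposition \ref{prop:smooth}}\label{app:smooth}

\begin{prop2}
Let $\phi$ be smooth and not affine. On the EOC, $l(1-c^l)\to\beta_q$ for every $c^1\in(-1,1)$.
\end{prop2}

\begin{proof}
On the EOC, $1/\beta_q=\frac12\|g''\|^2\in(0,\infty]$. We first show that $\delta(t)/t\to1/\beta_q$ as $t\to0$.

\medskip\noindent\textbf{Lower bound.} Almost surely $(X-Y)^2/t\to2Z_2^2$ by \eqref{eq:pair}. Almost surely $g''(X)$ exists, and then $R_g(X,Y)/(X-Y)\to\frac12g''(X)$ by Taylor's formula. Fatou's lemma gives
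\[
\liminf_{t\to0}\frac{\delta(t)}t\geq\tfrac12\,\E[Z_2^2\,g''(Z_1)^2]=\frac1{\beta_q}.
\]

\noindent\textbf{Upper bound.} We may assume that $\|g''\|<\infty$. With $G(s)=g''(Y+s(X-Y))$, Taylor's formula with integral remainder reads
\[
R_g(X,Y)=2D\int_0^1s\,G(s)\,ds,\qquad R_g(Y,X)=-2D\int_0^1(1-s)\,G(s)\,ds.
\]
The weights $s$ and $1-s$ each have mass $\frac12$ and add up to $1$, so by Cauchy--Schwarz
\[
R_g(X,Y)^2+R_g(Y,X)^2\leq2D^2\int_0^1G(s)^2\,ds=D\int_{S-D}^{S+D}g''(z)^2\,dz.
\]
By \eqref{eq:ibp}, the right-hand side has expectation $t\|g''\|^2$. Hence $\delta(t)\leq t/\beta_q$.

\medskip\noindent\textbf{Conclusion.} By Lemma \ref{lem:rec},
\begin{equation}\label{eq:tel}
\frac1{t_{l+1}}-\frac1{t_l}=\frac{\delta(t_l)/t_l}{1-\delta(t_l)}\longrightarrow\frac1{\beta_q}.
\end{equation}
Averaging over $l$ gives $1/(l\,t_l)\to1/\beta_q$.
\end{proof}

\section{Further theoretical results}\label{app:further}

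\citet{hayou} replace the layer-dependent recursion for $c^l_{ab}$ by the iteration of $f$ before computing rates. Lemma \ref{lem:chord} also shows that this replacement preserves the rate when the variances converge exponentially fast. This section is not needed for Proposition \ref{prop:smooth}. We call a sequence \emph{exponentially small} if it is $O(\rho^l)$ for some $\rho<1$.

\begin{prop}[Layer-dependent variances]\label{prop:true}
Let $\phi$ be smooth and not affine, let $(\sigma_b,\sigma_w)$ be on the EOC with variance $q$, and let $|c^1_{ab}|<1$. Suppose that $q^l_a-q$ and $q^l_b-q$ are exponentially small. Suppose also that $q^l_a,q^l_b\leq\bar q$ for large $l$, where $\E[\phi^{(j)}(\sqrt{\bar q}Z)^2]<\infty$ for $j=1,2$. Then $1-c^l_{ab}\sim\beta_q/l$.
\end{prop}

{\it Example}: Tanh and ELU have bounded first and second derivatives. They satisfy $x\phi(x)\phi'(x)\geq0$ and $\phi\phi''\leq0$, the latter strictly on $(-\infty,0)$. On the EOC, therefore,
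\[
F'(q)=\frac{\sigma_w^2}{\sqrt q}\,\E[Z\,(\phi\phi')(\sqrt qZ)]=1+\sigma_w^2\,\E[(\phi\phi'')(\sqrt qZ)]\in[0,1).
\]
For these activations, Proposition \ref{prop:true} applies whenever $|c^1_{ab}|<1$ and both variances converge to $q$.

\begin{proof}
Since $q\leq\bar q$, comparing Gaussian densities gives $\|g''\|<\infty$, so $\beta_q>0$. In this proof $t_l=1-c^l_{ab}$. Omitting the index $l$, set
\[
s_a=\sigma_b\big/\sqrt{q^{l+1}_a},\qquad g_a(z)=\sigma_w\phi\big(\sqrt{q^l_a}\,z\big)\big/\sqrt{q^{l+1}_a},
\]
and likewise for $b$. Taking $t=t_l$ in \eqref{eq:pair}, we have
\begin{equation}\label{eq:true}
2(1\mp c^{l+1}_{ab})=(s_a\mp s_b)^2+\E[(g_a(X)\mp g_b(Y))^2].
\end{equation}
Both expressions are positive if $t_l\in(0,2)$, as $\phi$ is not constant. So $t_l\in(0,2)$ for all $l$.

\medskip\noindent\textbf{The perturbed recursion.} For $h$ locally absolutely continuous and $r,s\in[0,1]$, Cauchy--Schwarz and Gaussian integration by parts give
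\[
\E[(h(rZ)-h(sZ))^2]\leq|r-s|\,\E\Big[Z\int_0^Zh'(z)^2dz\Big]=|r-s|\,\|h'\|^2.
\]
Apply this to $\phi(\sqrt{\bar q}\,\cdot)$ and $\phi'(\sqrt{\bar q}\,\cdot)$, with $r^2=q^l_a/\bar q$ and $s^2=q/\bar q$. It follows that $\|g_a-g\|$ and $\|g_a'-g'\|$ are exponentially small, and the same holds for $b$.

Let $B_t(h,k)=\frac12\E[(h(X)-h(Y))(k(X)-k(Y))]$. By exchangeability, \eqref{eq:true} can be written as
\[
t_{l+1}=B_{t_l}(g_a,g_b)+\eta_l,\qquad\eta_l=\tfrac12(s_a-s_b)^2+\tfrac12\|g_a-g_b\|^2\geq0.
\]
Lemma \ref{lem:chord} gives $B_t(g,g)=t(1-\delta(t))$ and, with Cauchy--Schwarz, $|B_t(h,k)|\leq t\|h'\|\|k'\|$. By bilinearity,
\begin{equation}\label{eq:pert}
t_{l+1}=t_l\big(1-\delta(t_l)+\epsilon_l\big)+\eta_l,
\end{equation}
where $\epsilon_l$ and $\eta_l$ are exponentially small.

\medskip\noindent\textbf{Convergence to $0$.} By \eqref{eq:pert}, $t_{l+1}-t_l$ equals $-t_l\delta(t_l)\leq0$ up to an absolutely summable error. Hence $t_l$ converges to some $t_*\in[0,2]$ and $t_l\delta(t_l)\to0$. If $t_*>0$, Fatou's lemma gives $\delta(t_*)=0$. The proof of Lemma \ref{lem:rec} excludes this for $t_*<2$. For $t_*=2$ it would mean that $g'$ equals the even function $m(x)=(g(x)-g(-x))/(2x)$ for $x\neq0$. Then $xm'(x)=\frac12(g'(x)+g'(-x))-m(x)=0$, and $g$ would be affine. Thus $t_*=0$.

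\medskip\noindent\textbf{The rate.} Since $\eta_l\geq0$ and $\delta(t_l)\leq t_l/\beta_q\to0$, equation \eqref{eq:pert} gives $\liminf_lt_{l+1}/t_l\geq1$. Every exponentially small sequence is therefore $o(t_l^2)$. Using $\delta(t)\sim t/\beta_q$, we obtain $t_{l+1}=t_l(1-t_l/\beta_q+o(t_l))$, and we conclude as in \eqref{eq:tel}.
\end{proof}

\end{document}
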